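\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{The Optimal Exponent for the Length of Gradient Trajectories of
Strongly Quasiconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We determine how far the gradient system and the gradient method may travel
when they minimize a strongly quasiconvex function with modulus $\gamma$ and
$L$-Lipschitz continuous gradient. Let $\kappa = L/\gamma$. In every dimension,
the length of the trajectory, and that of the iterates with stepsizes at most
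$1/L$, is at most $3\kappa^{1/4}$ times the initial distance to the minimizer.
For large $\kappa$, a function of at most $\sqrt{\kappa}$ variables attains both
bounds up to a power of $\log \kappa$. For the gradient system, the Lipschitz
assumption may be replaced by a quadratic upper bound centered at the
minimizer. In this larger class the order $\kappa^{1/4}$ is exact and, in
sufficiently high dimension, no deterministic first-order method improves on it
by more than a constant factor.
\end{abstract}

\section{Introduction}

Let $h: \R^{n} \rightarrow \R$ be continuously differentiable, and consider the
problem
\begin{equation}\label{min.h}
 \min_{x \in \R^{n}} h(x).
\end{equation}
Its two basic solution schemes are the gradient system
\begin{equation}\label{flow}
 \dot{x}(t) + \nabla h(x(t)) = 0, \quad x(0) = x^{0},
\end{equation}
and the gradient method with stepsizes $\beta_{k} > 0$,
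\begin{equation}\label{method}
 x^{k+1} = x^{k} - \beta_{k} \nabla h(x^{k}), ~ \forall ~ k \geq 0.
\end{equation}
A convergence rate tells how long these schemes take to approach a minimizer
$\ox$. Here we ask how far they travel, that is, how large the lengths
$\int_{0}^{\infty} \|\dot{x}(t)\| \, dt$ and $\sum_{k} \|x^{k+1} - x^{k}\|$ may
be in comparison with $\|x^{0} - \ox\|$. The length is the relevant cost when
the decision variable is expensive to move. For \eqref{flow} it depends only on
the level sets of $h$, so it also measures how far the geometry of a nonconvex
problem is from that of a well conditioned convex one.

Two kinds of estimates are classical. For quasiconvex functions, the ratio of
the length of \eqref{flow} to $\|x^{0} - \ox\|$ is bounded by a constant which
depends only on $n$, but which is unbounded as $n$ grows \cite{MP,DDDL}. Under
the Polyak-{\L}ojasiewicz (PL) property with constant $\mu$ and with an
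$L$-Lipschitz continuous gradient, the ratio is $\mathcal{O}(\sqrt{L/\mu})$ in
every dimension, see \cite{BDLM,GBR}. Gupta, Balakrishnan and Ramdas \cite{GBR}
also gave a lower bound of order $(L/\mu)^{1/4}$, up to logarithms, for the PL
class, in which quasiconvexity is not required. For convex quadratic functions
they found the worst-case order $\sqrt{\log (L/\mu)}$. Inertial systems may
behave much worse: Nesterov's flow can have infinite length on a convex function
\cite{Ryu}.

Strongly quasiconvex functions were introduced by Polyak \cite{P}. Lara,
Marcavillaca and Vuong \cite{LMV} showed that, for a function with modulus
$\gamma$, system \eqref{flow} converges at the rate $e^{-\gamma t/2}$ without
any Lipschitz assumption on $\nabla h$, and that \eqref{method} converges
linearly under such an assumption (see \cite{HLMV,KL} for later developments).
In terms of the rate of \eqref{flow}, this class is as good as the strongly
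convex one, up to a factor $2$. For the length, with $\kappa := L/\gamma$, the PL
constant of \cite{LMV} and the estimate of \cite{GBR} give the ratio
$\mathcal{O}(\kappa)$. The exponential rate and the Cauchy-Schwarz inequality
give $\mathcal{O}(\sqrt{\kappa})$. We show that the correct exponent is $1/4$.

\medskip

Our first contribution is the upper bound. The ratio is at most
$\frac{3}{2} \kappa^{1/4}$ for \eqref{flow}, and at most $3 \kappa^{1/4}$ for
\eqref{method} with $\beta_{k} \leq 1/L$ (Theorems \ref{th:flow} and
\ref{th:method}). For \eqref{flow} we only need
$h(x) - h(\ox) \leq \frac{L}{2} \|x - \ox\|^{2}$. In the class defined by this
inequality, the gradient system is optimal up to a constant: every
deterministic first-order method must travel $c \kappa^{1/4} \|x^{0} - \ox\|$ in
the worst case before it halves its distance to $\ox$, provided that the
dimension exceeds its number of queries by $\sqrt{\kappa}$ (Theorem
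\ref{th:all}).

\medskip

Our second contribution, which takes most of the work, is that a Lipschitz
continuous gradient does not lower the exponent for \eqref{flow} and
\eqref{method}. For large $\kappa$, we construct a strongly quasiconvex function
with $L$-Lipschitz continuous gradient on which the ratio is at least
$\kappa^{1/4}/(\log \kappa)^{C}$, both for \eqref{flow} and for \eqref{method}
with any nonsummable stepsizes $\beta_{k} \leq 1/L$ (Theorem \ref{th:smooth}).
Its sublevel sets come from a Minkowski sum of a cube and
$\mathcal{O}(\log \log \kappa)$ convex bodies which move on different scales.
For strongly convex functions the ratio for \eqref{flow} is
$\mathcal{O}(1 + \sqrt{\log \kappa})$, so the length separates two classes which
the convergence rate does not.

\medskip

The paper is organized as follows. Section \ref{sec:2} collects definitions and
known facts. Section \ref{sec:3} contains the upper bounds and a comparison with
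other classes of functions. Section \ref{sec:4} gives the lower bound for
deterministic first-order methods, and Section \ref{sec:5} the lower bound with
a Lipschitz continuous gradient.

\section{Preliminaries}\label{sec:2}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and
norm. For a vector $u$, we set $|u| := (|u_{j}|)_{j}$ and
$\|u\|_{1} := \sum_{j} |u_{j}|$. Inequalities between vectors are understood
coordinatewise. Moreover, $s_{+} := \max\{s, 0\}$, and $\mathbf{1}_{I}$ is the
function equal to $1$ on $I$ and to $0$ elsewhere.

A function $h: \R^{n} \rightarrow \R$ is strongly quasiconvex with modulus
$\gamma > 0$ if
$$h(\theta y + (1-\theta) x) \leq \max\{h(x), h(y)\} - \theta (1-\theta)
 \frac{\gamma}{2} \|x - y\|^{2}, ~ \forall ~ x, y \in \R^{n}, ~ \forall ~
 \theta \in [0, 1],$$
and it is quasiconvex if this holds with $\gamma = 0$. A continuous strongly
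quasiconvex function has exactly one minimizer \cite{Lara}.

\begin{lemma}\label{lem:char} {\rm (\cite{VNC}, see also \cite[Section 3]{LMV})}
 Let $h: \R^{n} \rightarrow \R$ be continuously differentiable. If $h$ is
 strongly quasiconvex with modulus $\gamma > 0$, or quasiconvex with
 $\gamma = 0$, then
 \begin{equation}\label{char}
  h(y) \leq h(x) ~ \Longrightarrow ~ \ip{\nabla h(x)}{y - x} \leq
  - \frac{\gamma}{2} \|y - x\|^{2}.
 \end{equation}
 Conversely, if \eqref{char} holds with $\gamma > 0$, then $h$ is strongly
 quasiconvex with modulus $\gamma/2$.
\end{lemma}

The converse also holds with modulus $\gamma$ (see \cite{MHSL}), but we do not
need this.

Let $h$ be differentiable and let $\ox$ be a minimizer. We say that $h$
\begin{itemize}
 \item[$(a)$] is $L$-smooth if $\nabla h$ is $L$-Lipschitz continuous on
 $\R^{n}$;

 \item[$(b)$] has quadratic upper growth with constant $L > 0$ if
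 \begin{equation}\label{QG}
  h(x) - h(\ox) \leq \frac{L}{2} \|x - \ox\|^{2}, ~ \forall ~ x \in \R^{n};
 \end{equation}

 \item[$(c)$] has the PL property with constant $\mu > 0$ if
 \begin{equation}\label{PL}
  \|\nabla h(x)\|^{2} \geq 2 \mu (h(x) - h(\ox)), ~ \forall ~ x \in \R^{n};
 \end{equation}

 \item[$(d)$] is $\mu$-quasi-strongly convex \cite{NNG}, when $\ox$ is its only
 minimizer, if
 \begin{equation}\label{QSC}
  \ip{\nabla h(x)}{x - \ox} \geq h(x) - h(\ox) + \frac{\mu}{2} \|x - \ox\|^{2},
  ~ \forall ~ x \in \R^{n}.
 \end{equation}
\end{itemize}
Strongly convex functions with modulus $\mu$ satisfy \eqref{QSC}, and
\eqref{QSC} implies \eqref{PL}. By the descent lemma, an $L$-smooth function
satisfies \eqref{QG} and
\begin{equation}\label{decrease}
 h(x - \beta \nabla h(x)) \leq h(x) - \frac{\beta}{2} \|\nabla h(x)\|^{2},
 ~ \forall ~ \beta \in [0, 1/L].
\end{equation}

For Sections \ref{sec:4} and \ref{sec:5} we fix a $C^{\infty}$ function
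$p: \R \rightarrow [0, 1]$ with $p = 0$ on $]-\infty, 0]$, $p = 1$ on
$[1, +\infty[$ and $p' > 0$ on $]0, 1[$. The letters $c$ and $C$ denote positive
constants which depend only on $p$ and may change from line to line.

\section{Length of the Gradient Dynamics}\label{sec:3}

In this section we use the notation
$$r(x) := \|x - \ox\|, \qquad \Delta(x) := h(x) - h(\ox), \qquad
 P(x) := \ip{\nabla h(x)}{x - \ox}.$$
Part $(a)$ of the next result is the observation behind Nesterov's analysis of
the normalized gradient method \cite{Nes}, see also \cite{HLS}.

\begin{proposition}\label{prop:key}
 Let $h$ be continuously differentiable and quasiconvex, and suppose that
 \eqref{QG} holds. Then:
 \begin{itemize}
  \item[$(a)$] $P \geq \sqrt{2\Delta/L} \, \|\nabla h\|$ on $\R^{n}$.

  \item[$(b)$] If $h$ is strongly quasiconvex with modulus $\gamma > 0$,
  $\kappa := L/\gamma$ and $\Psi := \sqrt{\Delta/(2\gamma)}$, then at every
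  $x \neq \ox$,
  \begin{equation}\label{key}
   \|\nabla h\| \leq \kappa^{1/4} \frac{P}{r} +
   \begin{cases}
    0 & \text{if } \Psi \geq \kappa^{1/4} r/2, \\
    \|\nabla h\|^{2}/(4 \gamma \Psi) & \text{if } \Psi < \kappa^{1/4} r/2.
   \end{cases}
  \end{equation}
 \end{itemize}
\end{proposition}

\begin{proof}
 $(a)$: Suppose that $\nabla h(x) \neq 0$ and put
 $y := \ox + \sqrt{2\Delta(x)/L} \, \nabla h(x)/\|\nabla h(x)\|$. By \eqref{QG},
 $h(y) \leq h(x)$. Hence $\ip{\nabla h(x)}{y - x} \leq 0$, which is the claim.

 $(b)$: In the first case $\sqrt{2\Delta/L} \geq \kappa^{-1/4} r$, and we apply
 $(a)$. In the second case, since $P \geq \gamma r^{2}/2$ by \eqref{char}, we
 have $\gamma \Psi \leq \kappa^{1/4} P/r$. It remains to use
 $\|\nabla h\| \leq \gamma \Psi + \|\nabla h\|^{2}/(4\gamma\Psi)$.
\end{proof}

\subsection{Continuous Dynamics}

\begin{theorem}\label{th:flow}
 Let $h: \R^{n} \rightarrow \R$ be continuously differentiable and strongly
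 quasiconvex with modulus $\gamma > 0$. Suppose that \eqref{QG} holds and let
 $\kappa := L/\gamma$. Then every trajectory of \eqref{flow} satisfies
 $$\int_{0}^{\infty} \|\dot{x}(t)\| \, dt \leq \frac{3}{2} \, \kappa^{1/4}
  \|x^{0} - \ox\|.$$
\end{theorem}

\begin{proof}
 Along the trajectory, $\frac{d}{dt} \frac{r^{2}}{2} = -P \leq
 -\frac{\gamma}{2} r^{2}$. Thus $x(t)$ exists for all $t \geq 0$, converges to
 $\ox$, and stays at $\ox$ if it gets there. While $x(t) \neq \ox$,
 $$- \dot{r} = \frac{P}{r}, \qquad
  - \dot{\Psi} = \frac{\|\nabla h\|^{2}}{4 \gamma \Psi}.$$
 The second case of \eqref{key} occurs only when
 $\Psi < \Psi_{*} := \kappa^{1/4} r(x^{0})/2$. Since $\Psi$ is nonincreasing and
 nonnegative, integrating \eqref{key} bounds the length by
 $\kappa^{1/4} r(x^{0}) + \Psi_{*}$.
\end{proof}

We now compare with the other two classes considered in \cite[Section 3]{LMV}.
Part $(b)$ below is an elementary estimate included only for this comparison.
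Its order is attained by quadratic functions \cite{GBR}.

\begin{proposition}\label{prop:compare}
 Let $h$ be continuously differentiable and satisfy \eqref{QG}, let
 $0 < \mu \leq L$, and let $\ell$ be the length of a trajectory of \eqref{flow}.
 \begin{itemize}
  \item[$(a)$] If $h$ is quasiconvex and satisfies \eqref{PL}, then
  $\ell \leq \sqrt{2} \, (L/\mu)^{1/4} \|x^{0} - \ox\|$.

  \item[$(b)$] If $h$ satisfies \eqref{QSC}, then
  $\ell \leq \big(1 + \sqrt{\frac{1}{2} \log (L/\mu)}\big) \|x^{0} - \ox\|$.
 \end{itemize}
\end{proposition}

\begin{proof}
 Let $r_{0} := r(x^{0})$. In both cases $P \geq 0$ and
 $\int_{0}^{\infty} P \, dt \leq r_{0}^{2}/2$. Moreover, \eqref{PL} gives
 $\|\dot{x}\| \leq - \frac{d}{dt} \sqrt{2\Delta/\mu}$ while $\Delta > 0$. So the
 part of the trajectory on which $\Delta \leq \Delta_{*}$ has length at most
 $\sqrt{2\Delta_{*}/\mu}$.

 $(a)$: Take $\Delta_{*} = L \delta^{2}/2$. By Proposition \ref{prop:key}$(a)$,
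 $\ell \leq r_{0}^{2}/(2\delta) + \delta \sqrt{L/\mu}$. Now minimize over
 $\delta > 0$.

 $(b)$: Take $\Delta_{*} = \mu r_{0}^{2}/2$. Since $\Delta \leq P$ and
 $\Delta(x^{0}) \leq L r_{0}^{2}/2$, the squared length of the part on which
 $\Delta > \Delta_{*}$ is at most
 \[
  \int_{\Delta > \Delta_{*}} \Delta \, dt \int_{\Delta > \Delta_{*}}
  \frac{\|\nabla h\|^{2}}{\Delta} \, dt \leq \frac{r_{0}^{2}}{2}
  \log \frac{L}{\mu}. \qedhere
 \]
\end{proof}

\subsection{The Gradient Method}

\begin{algorithm}[H]
 \caption{Gradient method for an $L$-smooth function}\label{GM}
 \begin{description}
  \item[Step 0.] Choose $x^{0} \in \R^{n}$ and
  $\{\beta_{k}\}_{k} \subseteq \, ]0, 1/L]$ with
  $\sum_{k} \beta_{k} = +\infty$. Set $k = 0$.

  \item[Step 1.] Set $x^{k+1} = x^{k} - \beta_{k} \nabla h(x^{k})$.

  \item[Step 2.] Increase $k$ by one and return to Step 1.
 \end{description}
\end{algorithm}

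\begin{theorem}\label{th:method}
 Let $h: \R^{n} \rightarrow \R$ be $L$-smooth and strongly quasiconvex with
 modulus $\gamma > 0$, and let $\kappa := L/\gamma$. Then the sequence generated
 by Algorithm \ref{GM} satisfies
 $$\|x^{k+1} - \ox\|^{2} \leq \Big(1 - \frac{\gamma \beta_{k}}{2}\Big)
  \|x^{k} - \ox\|^{2}, \qquad
  \sum_{k=0}^{\infty} \|x^{k+1} - x^{k}\| \leq 3 \kappa^{1/4} \|x^{0} - \ox\|.$$
\end{theorem}

\begin{proof}
 A subscript $k$ denotes the value at $x^{k}$, and
 $G_{k} := \|\nabla h(x^{k})\|$. By \eqref{decrease} with $\beta = 1/L$, we have
 $\Delta_{k} \geq G_{k}^{2}/(2L)$. Proposition \ref{prop:key}$(a)$ then gives
 $P_{k} \geq G_{k}^{2}/L \geq \beta_{k} G_{k}^{2}$. Therefore
 $$r_{k+1}^{2} = r_{k}^{2} - 2 \beta_{k} P_{k} + \beta_{k}^{2} G_{k}^{2} \leq
  r_{k}^{2} - \beta_{k} P_{k},$$
 and the first assertion follows from \eqref{char}. If $x^{k} \neq \ox$, the
 last inequality and \eqref{decrease} yield
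 $$\beta_{k} \frac{P_{k}}{r_{k}} \leq 2 (r_{k} - r_{k+1}), \qquad
  \beta_{k} \frac{G_{k}^{2}}{4 \gamma \Psi_{k}} \leq
  \frac{\Psi_{k}^{2} - \Psi_{k+1}^{2}}{\Psi_{k}} \leq
  2 (\Psi_{k} - \Psi_{k+1}).$$
 Multiply \eqref{key} by $\beta_{k}$ and sum over $k$. With $\Psi_{*}$ as in the
 proof of Theorem \ref{th:flow}, the length is at most
 $2 \kappa^{1/4} r_{0} + 2 \Psi_{*} = 3 \kappa^{1/4} r_{0}$.
\end{proof}

\section{A Lower Bound for First-Order Methods}\label{sec:4}

A deterministic first-order method in $\R^{n}$ starts at $x^{0} = 0$ and chooses
each $x^{k+1}$ as an arbitrary function of the values and gradients of $h$ at
$x^{0}, \ldots, x^{k}$. This includes the heavy ball method and its
accelerations. The next theorem uses the resisting oracle technique of
Nemirovski and Yudin \cite{NY}.

\begin{theorem}\label{th:all}
 Let $L, \gamma > 0$ with $\kappa := L/\gamma$ sufficiently large. Let
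 $\mathcal{F}_{n}$ be the class of continuously differentiable functions on
 $\R^{n}$ which are strongly quasiconvex with modulus $\gamma$ and satisfy
 \eqref{QG}.
 \begin{itemize}
  \item[$(a)$] If $n \geq \sqrt{\kappa}$, there is $h \in \mathcal{F}_{n}$, with
  $\ox \neq 0$, for which the trajectory of \eqref{flow} from $x^{0} = 0$ has
  length at least $c \kappa^{1/4} \|x^{0} - \ox\|$.

  \item[$(b)$] If $m \in \mathbb{N}$ and $n \geq m + \sqrt{\kappa}$, then for
  every deterministic first-order method there is $h \in \mathcal{F}_{n}$, with
  $\ox \neq 0$, such that for all $k \leq m$,
  $$\|x^{k} - \ox\| \leq \frac{1}{2} \|x^{0} - \ox\| ~ \Longrightarrow ~
   \sum_{i < k} \|x^{i+1} - x^{i}\| \geq c \kappa^{1/4} \|x^{0} - \ox\|.$$
 \end{itemize}
\end{theorem}

\begin{proof}
 Let $N \geq 4$, let $e_{1}, \ldots, e_{N} \in \R^{n}$ be orthonormal, and put
 $\varepsilon := 1/(9N)$ and $\alpha_{j}(\lambda) := 3 - 3 p(\lambda - 2N + j)$.
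 Thus $\alpha_{j}$ decreases from $3$ to $0$ on $[2N - j, 2N - j + 1]$. Define
 $$F(x, \lambda) := \sum_{j=1}^{N} \big(\alpha_{j}(\lambda) -
  \ip{e_{j}}{x}\big)_{+}^{2} + \varepsilon \|x\|^{2} - \frac{\lambda}{N}.$$
 Since $\partial_{\lambda} F \leq -1/N$, the equation $F(x, h(x)) = 0$ defines a
 continuously differentiable function $h \geq 0$. Its gradient
 $\nabla h = \nabla_{x} F/|\partial_{\lambda} F|$ is locally Lipschitz
 continuous.

 \emph{Strong quasiconvexity.} Let $\lambda = h(x)$. If
 $\lambda \notin [N, 2N]$, then $|\partial_{\lambda} F| = 1/N$. Otherwise each
 positive part in $F$ is at most $\sqrt{2}$, and at most one
 $\alpha_{j}'(\lambda)$ is nonzero. In both cases
 $|\partial_{\lambda} F(x, \lambda)| \leq C$. If $h(y) \leq \lambda$, then
 $F(y, \lambda) \leq 0 = F(x, \lambda)$, and the strong convexity of
 $F(\cdot, \lambda)$ gives
 $\ip{\nabla_{x} F(x, \lambda)}{y - x} \leq - \varepsilon \|y - x\|^{2}$. By
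 Lemma \ref{lem:char}, $h$ is strongly quasiconvex with modulus $c/N$.

 \emph{Upper growth.} We have $h \leq N F(\cdot, 0)$, with equality wherever one
 of the two sides is at most $N$. The convex function $F(\cdot, 0)$ is
 $4$-smooth, and it attains its minimum, which is less than $1$, at
 $\ox = \frac{3}{1+\varepsilon} \sum_{j} e_{j}$. Hence $\ox$ minimizes $h$ and
 \eqref{QG} holds with constant $4N$. We take
 $N = \lfloor c \sqrt{\kappa} \rfloor$ with $c \leq 1$ small enough. Then
 $\frac{L}{4N} h \in \mathcal{F}_{n}$. This fixed factor plays no role below.
 Since $\|\ox\| \leq 3 \sqrt{N}$, it suffices to show that the lengths are at
 least $N/2$.

 \emph{Hidden directions.} Suppose that
 \begin{equation}\label{hidden}
  \ip{e_{j}}{x} \leq 1 \quad \text{and} \quad \ip{e_{i}}{x} = 0, ~ \forall ~
  i > j.
 \end{equation}
 For $\lambda \leq 2N - j$ the $j$-th term of $F$ is at least $4$, so
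 $h(x) > 2N - j$. For $\lambda \geq 2N - j$ the terms with $i > j$ vanish at
 $x$, together with their first derivatives. Hence $h(x)$ and $\nabla h(x)$ are
 determined by $x, e_{1}, \ldots, e_{j}$, and $\nabla h(x)$ lies in the span of
 these vectors.

 $(a)$: By uniqueness, a trajectory which starts in
 ${\rm span}\{e_{1}, \ldots, e_{j-1}\}$ remains in
 ${\rm span}\{e_{1}, \ldots, e_{j}\}$ until $\ip{e_{j}}{x(t)}$ has increased
 from $0$ to $1$. This does happen, because $x(t) \rightarrow \ox$. Applying this
 successively for $j = 1, \ldots, N$ shows that the length is at least $N$.

 $(b)$: We choose the vectors $e_{j}$ while the method runs. Put $k_{0} := 0$.
 When $x^{k_{j-1}}$ is queried, choose $e_{j}$ orthogonal to
 $e_{1}, \ldots, e_{j-1}$ and to $x^{0}, \ldots, x^{k_{j-1}}$. Answer the queries
 as determined under \eqref{hidden} until the first index $k_{j}$ with
 $\ip{e_{j}}{x^{k_{j}}} > 1$. Once $e_{N}$ is chosen, answer with $h$ itself. Any
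 vectors still missing after $x^{m}$ are chosen orthogonal to all the queries.
 This is possible since $n \geq m + N$, and all the answers agree with the final
 function $h$.

 Let $j$ be the largest index with $k_{j} \leq k$. Since
 $\|x^{k_{i}} - x^{k_{i-1}}\| > 1$ for $1 \leq i \leq j$, the length up to
 $x^{k}$ is at least $j$. Also $\ip{e_{i}}{x^{k}} = 0$ for $i > j + 1$, so
 $\|x^{k} - \ox\|^{2} \geq \frac{N - j - 1}{N} \|\ox\|^{2}$. If
 $\|x^{k} - \ox\| \leq \|\ox\|/2$, then $j \geq 3N/4 - 1 \geq N/2$.
\end{proof}

\begin{remark}\label{rem:eighth}
 The function $h$ above is $C N^{3}$-smooth. Indeed, where $h \notin [N, 2N]$ it
 is locally $4N$-smooth. Near the remaining points, $\nabla_{x} F$ and
 $\partial_{\lambda} F$ are bounded by $C$ and $C$-Lipschitz in $(x, \lambda)$,
 $h$ is $CN$-Lipschitz, and $|\partial_{\lambda} F| \geq 1/N$. Taking $N$ of
 order $\kappa^{1/4}$, we see that Theorem \ref{th:all} holds for $L$-smooth
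 functions with $\kappa^{1/8}$ in place of $\kappa^{1/4}$.
\end{remark}

\section{A Lower Bound with Lipschitz Continuous Gradient}\label{sec:5}

\begin{theorem}\label{th:smooth}
 For every sufficiently large $\kappa$ there exist $N \leq \sqrt{\kappa}$,
 numbers $L, \gamma > 0$ with $L/\gamma = \kappa$, a function
 $h: \R^{N} \rightarrow \R$ with minimizer $\ox$, and a point $x^{0} \neq \ox$
 such that:
 \begin{itemize}
  \item[$(a)$] $h$ is $L$-smooth, strongly quasiconvex with modulus $\gamma$, and
  satisfies \eqref{PL} with $\mu = \gamma$;

  \item[$(b)$] the trajectory of \eqref{flow}, and every sequence generated by
  Algorithm \ref{GM} from $x^{0}$, have length at least
  $$\frac{\kappa^{1/4}}{(\log \kappa)^{C}} \, \|x^{0} - \ox\|.$$
 \end{itemize}
 In particular, the exponent $1/4$ in Theorems \ref{th:flow} and \ref{th:method}
 and in Proposition \ref{prop:compare}$(a)$ is optimal for $L$-smooth functions.
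\end{theorem}

As in Section \ref{sec:4}, the trajectory will be a staircase with $N$ steps,
but the Lipschitz constant of the gradient must now be of order $N$. The
difficulty lies where a fast moving face of the sublevel set meets an almost
stationary one, since the norm of the gradient changes there from order $1$ to
order $N$. We insert intermediate scales, arranged so that a normal direction
which is affected by one scale is fully affected by all the coarser ones.

We prescribe the sublevel sets through their support functions. This description
goes back to Fenchel (see \cite{Cr}), and Minkowski sums were used to build
convex counterexamples in \cite{BDLM,BP}. The regularization is that of Moreau
and Lasry-Lions \cite{LL}, and the final comparison of curves follows Moreau's
estimate for the sweeping process \cite{Mo}.

\subsection{A Nested Family of Convex Bodies}

The constants $D \geq 3$ and $a_{0} \geq 2$ will be fixed below, in this order,
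depending only on $p$. Put $M := 4D^{2}$. Given a large integer $N$, define
$$W_{0} := 1, \qquad W_{i+1} := W_{i} \max\big\{M, \min\{W_{i},
 (N/W_{i})^{1/3}\}\big\},$$
and let $J$ be the first index with $W_{J} \geq N$. For $i < J$,
\begin{equation}\label{scales}
 M W_{i} \leq W_{i+1} \leq M W_{i}^{2}, \qquad
 W_{i+1}^{3} \leq M^{3} N W_{i}^{2},
\end{equation}
and in particular $W_{J} \leq MN$. If $W_{i} \leq N^{1/4}$, then
$W_{i+1} \geq W_{i}^{2}$. Otherwise $N/W_{i+1} \leq (N/W_{i})^{2/3}$. Together
with $W_{i+1} \geq M W_{i}$, this gives $J \leq C \log \log N$. We set
$$a_{i} := a_{0} D^{i}, \quad A := a_{J}, \quad T := 6 W_{J}, \quad
 w(\lambda) := A \sqrt{\lambda/T}, \quad \lambda_{j} := 3 W_{J} + j
 ~~ (1 \leq j \leq N).$$
Thus $A \leq (\log N)^{C}$ and $N \leq T \leq CN$.

For $0 \leq i < J$, define
$$p_{i}(s) := p\Big(\frac{1}{2} + \frac{s}{6 W_{i}}\Big), \qquad
 q_{i}(s) := p\Big(\frac{s}{W_{i+1}} - 1\Big), \qquad
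 b_{i} := a_{i} (p_{i} - q_{i}).$$
The function $b_{i}$ rises from $0$ to $a_{i}$ on $[-3W_{i}, 3W_{i}]$ and returns
to $0$ on $[W_{i+1}, 2W_{i+1}]$. With $I_{i} := [-3W_{i}, 2W_{i+1}]$,
\begin{equation}\label{bump}
 0 \leq b_{i} \leq a_{i} \mathbf{1}_{I_{i}}, \qquad
 |b_{i}''| \leq C \frac{a_{i}}{W_{i}^{2}} \mathbf{1}_{I_{i}}.
\end{equation}
In what follows, sums over $i$ are restricted to $0 \leq i < J$.

\begin{lemma}\label{lem:bumps}
 If $D$ is large enough, then $b_{i+1} \geq 2 b_{i}$ for $0 \leq i \leq J-2$.
 Moreover, for $0 \leq l < J$, $\theta \in [0, 1]$, $\lambda \in \, ]0, T]$ and
 $s \in \R$,
 \begin{equation}\label{telescope}
  w'(\lambda) + \theta b_{l}'(s) + \sum_{i > l} b_{i}'(s) \geq
  \frac{w'(\lambda)}{2} + \theta a_{l} p_{l}'(s) +
  \sum_{i \geq l} \frac{a_{i}}{W_{i+1}} \mathbf{1}_{I_{i}}(s).
 \end{equation}
\end{lemma}

\begin{proof}
 Let $i \leq J-2$. On $I_{i}$ we have $|s| \leq 2W_{i+1}$, so $q_{i+1} = 0$,
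 $p_{i+1} \geq p(1/6)$ and $p_{i+1}' \geq c/W_{i+1}$ there. Also
 $0 \leq q_{i}' \leq C \mathbf{1}_{I_{i}}/W_{i+1}$. Hence, for large $D$, we have
 on all of $\R$
 $$b_{i+1} \geq 2 b_{i}, \qquad a_{i+1} p_{i+1}' - a_{i} q_{i}' \geq
  \frac{a_{i}}{W_{i+1}} \mathbf{1}_{I_{i}}.$$
 Since $w'(\lambda)/2 \geq A/(4T) = D a_{J-1}/(24 W_{J})$, for large $D$ we also
 have $w'(\lambda)/2 - a_{J-1} q_{J-1}' \geq a_{J-1}/W_{J}$. Adding these
 inequalities from $i = l$ on, and using
 $\theta b_{l}' \geq \theta a_{l} p_{l}' - a_{l} q_{l}'$, gives
 \eqref{telescope}.
\end{proof}

We fix such a $D$. Consider the convex function
\begin{equation}\label{chi}
 \chi(z) := \max_{\theta \in [0, 1]} \Big\{\theta z +
 \frac{(1-\theta)(3+\theta)}{2}\Big\} =
 \begin{cases}
  3/2, & z \leq 1, \\
  3/2 + (z-1)^{2}/2, & 1 \leq z \leq 2, \\
  z, & z \geq 2.
 \end{cases}
\end{equation}
Let $B_{i}(\lambda) := (b_{i}(\lambda - \lambda_{j}))_{j=1}^{N} \in \R^{N}$. For
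$u \in \R^{N} \setminus \{0\}$ and $\lambda \geq 0$, define
\begin{equation}\label{sigma}
 \sigma(u, \lambda) := w(\lambda) \|u\|_{1} + \sum_{i} \|u\| \,
 \chi\Big(\frac{\ip{|u|}{B_{i}(\lambda)}}{\|u\|}\Big),
\end{equation}
and $\sigma(0, \lambda) := 0$. By the first formula in \eqref{chi}, each term of
the sum is a maximum of seminorms of $u$. Hence $\sigma(\cdot, \lambda)$ is the
support function of a compact convex set $K_{\lambda} \subseteq \R^{N}$. All the
vectors $B_{i}(\lambda)$ vanish unless $2W_{J} < \lambda < T$, so
\begin{equation}\label{outside}
 \sigma(u, \lambda) = w(\lambda) \|u\|_{1} + \frac{3J}{2} \|u\|
 \quad \text{if } \lambda \leq 2W_{J} \text{ or } \lambda \geq T.
\end{equation}

The following estimate is the core of the construction. Primes on $\sigma$
denote derivatives in $\lambda$.

\begin{lemma}\label{lem:sigma}
 There is a constant $C_{0}$ such that, for $\|u\| = 1$, the function
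 $\sigma'(u, \cdot)$ is locally Lipschitz continuous on $]0, +\infty[$,
 $\sigma' \geq w'/2 > 0$, and for almost every $\lambda > 0$,
 \begin{equation}\label{main:ineq}
  \sigma'' \leq C_{0} \, \sigma', \qquad \sigma'' \leq C_{0} N (\sigma')^{3}.
 \end{equation}
\end{lemma}

\begin{proof}
 Put $z_{i}(\lambda) := \ip{|u|}{B_{i}(\lambda)}$. These functions are smooth and
 $\chi'$ is Lipschitz continuous, so
 $$\sigma' = w' \|u\|_{1} + \sum_{i} \chi'(z_{i}) z_{i}', \qquad
  \sigma'' = w'' \|u\|_{1} + \sum_{i} \Big(\chi'(z_{i}) z_{i}'' +
  \mathbf{1}_{]1, 2[}(z_{i}) (z_{i}')^{2}\Big) ~ \text{ a.e.}$$
 If $z_{i} \leq 1$ for all $i$, then $\sigma' \geq w'$ and $\sigma'' \leq 0$.
 Otherwise $\lambda < T$, and we let $l$ be the first index with $z_{l} > 1$.
 Then $\chi'(z_{i}) = 0$ for $i < l$. By Lemma \ref{lem:bumps}, $z_{i} > 2$ and
 $\chi'(z_{i}) = 1$ for $i > l$. Set
 $$m_{i} := \sum_{j} |u_{j}| \mathbf{1}_{I_{i}}(\lambda - \lambda_{j}), \qquad
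  v_{i} := \frac{a_{i} m_{i}}{W_{i+1}}.$$
 Apply \eqref{telescope} with $\theta = \chi'(z_{l})$ and
 $s = \lambda - \lambda_{j}$, multiply by $|u_{j}|$ and sum over $j$. Since also
 $a_{i} m_{i} \geq z_{i} > 1$ for $i \geq l$, we obtain
 \begin{equation}\label{speed}
  \sigma' \geq \frac{w'}{2} + \sum_{i \geq l} v_{i}, \qquad
  v_{i} \geq \frac{1}{W_{i+1}}, ~ \forall ~ i \geq l.
 \end{equation}

 By \eqref{bump}, $|z_{i}''| \leq C a_{i} m_{i}/W_{i}^{2}$. Since $b_{l} \geq 0$
 on $\R$, Taylor's formula gives $(b_{l}')^{2} \leq 2 b_{l} \sup |b_{l}''|$. By
 the Cauchy-Schwarz inequality,
 $$(z_{l}')^{2} \leq m_{l} \sum_{j} |u_{j}| \, b_{l}'(\lambda - \lambda_{j})^{2}
  \leq C \frac{a_{l} m_{l}}{W_{l}^{2}} z_{l}.$$
 This term appears in $\sigma''$ only when $z_{l} < 2$. Therefore
 $$\sigma'' \leq C \sum_{i \geq l} \frac{W_{i+1}}{W_{i}^{2}} v_{i}.$$
 By \eqref{scales} and \eqref{speed}, the factor $W_{i+1}/W_{i}^{2}$ is at most
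 $M$, and also at most $M^{3} N/W_{i+1}^{2} \leq M^{3} N v_{i}^{2}$. Both
 inequalities in \eqref{main:ineq} now follow from \eqref{speed}.
\end{proof}

\subsection{The Objective Function}

Put $L_{0} := \max\{2 C_{0} N, 8T\}$, so that $L_{0} \leq CN$. For $\|u\| = 1$,
define $\varphi_{u}: \R \rightarrow [0, +\infty[$ by $\varphi_{u}(s) = 0$ for
$s \leq \sigma(u, 0)$ and $\varphi_{u}(\sigma(u, \lambda)) = \lambda$. By
\eqref{outside}, $\varphi_{u}$ is a positive multiple of $(s - 3J/2)_{+}^{2}$
where $\varphi_{u} \leq 2W_{J}$ and where $\varphi_{u} \geq T$. For
$\lambda > 0$ we have $\varphi_{u}' = 1/\sigma'$ and
$\varphi_{u}'' = -\sigma''/(\sigma')^{3}$. Hence $\varphi_{u}'$ is locally
Lipschitz continuous on $\R$ and, almost everywhere,
\begin{equation}\label{phi}
 \varphi_{u}'' \geq - \frac{L_{0}}{2}, \qquad
 \varphi_{u}'' \geq - C_{0} (\varphi_{u}')^{2}.
\end{equation}
The finite function $f(x) := \sup_{\|u\| = 1} \varphi_{u}(\ip{u}{x})$ has the
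sublevel sets $K_{\lambda}$, $\lambda \geq 0$. We consider its Moreau envelope
$$\tf(x) := \min_{y} \Big\{f(y) + \frac{L_{0}}{2} \|x - y\|^{2}\Big\}
 = \min_{\lambda \geq 0} \Big\{\lambda + \frac{L_{0}}{2} \,
 {\rm dist}(x, K_{\lambda})^{2}\Big\}.$$
It is nonnegative and vanishes on the ball $K_{0}$.

\begin{lemma}\label{lem:envelope}
 The function $\tf$ is $L_{0}$-smooth. With $C_{1} := 2C_{0}$ and
 $R := 4 A \sqrt{N}$, the following assertions hold for all $x, y \in \R^{N}$:
 \begin{itemize}
  \item[$(a)$] $\ip{\nabla \tf(x)}{y - x} \leq
  \big(e^{C_{1} (\tf(y) - \tf(x))} - 1\big)/C_{1}$.

  \item[$(b)$] If $\tf(x), \tf(y) \geq 2T$, then
  $\ip{\nabla \tf(x)}{y - x} \leq \tf(y) - \tf(x)$.

  \item[$(c)$] If $\tf(x) \leq 2T$, then $\|x\| \leq R$.

  \item[$(d)$] $\tf(x) \leq C A^{2} N \|\nabla \tf(x)\|^{2}$.
 \end{itemize}
\end{lemma}

\begin{proof}
 The function $\tf - \frac{L_{0}}{2} \|\cdot\|^{2}$ is concave, as an infimum of
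 affine functions. By \eqref{phi}, $f + \frac{L_{0}}{4} \|\cdot\|^{2}$ is convex,
 and hence so is
 $$\tf(x) + \frac{L_{0}}{2} \|x\|^{2} = \min_{y} \Big\{f(y) +
  \frac{L_{0}}{4} \|y\|^{2} + L_{0} \Big\|x - \frac{y}{2}\Big\|^{2}\Big\}.$$
 These two properties imply that $\tf$ is $L_{0}$-smooth \cite{LL}.

 Let $\psi_{u}(\rho) := \min_{s} \{\varphi_{u}(s) +
 \frac{L_{0}}{2} (\rho - s)^{2}\}$. By \eqref{phi}, the function being minimized
 is convex, and $s \mapsto \rho := s + \varphi_{u}'(s)/L_{0}$ is an increasing,
 locally bi-Lipschitz bijection of $\R$. Under this correspondence,
 \begin{equation}\label{psi}
  \psi_{u}(\rho) = \varphi_{u}(s) + \frac{\varphi_{u}'(s)^{2}}{2L_{0}}, \quad
  \psi_{u}'(\rho) = \varphi_{u}'(s), \quad
  \psi_{u}''(\rho) = \frac{\varphi_{u}''(s)}{1 + \varphi_{u}''(s)/L_{0}}
  ~ \text{ a.e.}
 \end{equation}
 Since $f \geq \varphi_{u}(\ip{u}{\cdot})$, we have
 \begin{equation}\label{minorant}
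  \tf(y) \geq \psi_{u}(\ip{u}{y}), ~ \forall ~ y \in \R^{N}.
 \end{equation}

 We claim that for every $x \notin K_{0}$ there is a unit vector $u$ for which
 \eqref{minorant} is an equality at $x$. Let
 $d(\lambda) := {\rm dist}(x, K_{\lambda})$, and let $\lambda$ minimize
 $\lambda + \frac{L_{0}}{2} d(\lambda)^{2}$. By \eqref{outside},
 $d \leq d(0) - w$ near $0$, and $w$ grows like a square root, so $\lambda > 0$.
 As $d$ is Lipschitz continuous near $\lambda$, minimality also forces
 $d(\lambda) > 0$. Thus
 $d(\lambda) = \max_{\|u\| = 1} \{\ip{u}{x} - \sigma(u, \lambda)\}$. The
 maximizer $u$ is unique, being the direction to $x$ from its projection on
 $K_{\lambda}$. Since $\sigma'$ is jointly continuous, Danskin's theorem gives
 $d'(\lambda) = -\sigma'(u, \lambda)$, and so
 $L_{0} d(\lambda) \sigma'(u, \lambda) = 1$. With $s = \sigma(u, \lambda)$, this
 reads $\ip{u}{x} = s + \varphi_{u}'(s)/L_{0}$. Now \eqref{psi} proves the claim.
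 Since \eqref{minorant} is an equality at $x$, the two sides have the same
 gradient there, and we get
 \begin{equation}\label{contact}
  \nabla \tf(x) = \psi_{u}'(\ip{u}{x}) \, u = \frac{u}{\sigma'(u, \lambda)},
  \qquad \tf(x) = \lambda + \frac{\|\nabla \tf(x)\|^{2}}{2L_{0}}.
 \end{equation}
 On $K_{0}$ both $\tf$ and $\nabla \tf$ vanish, so in $(a)$, $(b)$ and $(d)$ we
 may assume that $x \notin K_{0}$.

 $(a)$: By \eqref{phi} and \eqref{psi},
 $\psi_{u}'' \geq - C_{1} (\psi_{u}')^{2}$, so $e^{C_{1} \psi_{u}}$ is convex.
 Then \eqref{minorant} and \eqref{contact} give
 $e^{C_{1} \tf(y)} \geq e^{C_{1} \tf(x)} (1 + C_{1} \ip{\nabla \tf(x)}{y - x})$.

 $(b)$: If $\varphi_{u}(s) \leq T$, then $\varphi_{u}'(s) \leq 4T/A$ by Lemma
 \ref{lem:sigma}, and hence $\psi_{u}(\rho) < 2T$. As $\varphi_{u}$ is convex
 where $\varphi_{u} \geq T$, it follows that $\psi_{u}$ is convex and increasing
 on the half-line $\{\psi_{u} \geq 2T\}$. Take $\rho$ with
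 $\psi_{u}(\rho) = \tf(y)$. Then $\ip{u}{y} \leq \rho$ by \eqref{minorant}, and
 $$\ip{\nabla \tf(x)}{y - x} \leq \psi_{u}'(\ip{u}{x}) (\rho - \ip{u}{x}) \leq
  \tf(y) - \tf(x).$$

 $(c)$: For $\|u\| = 1$ we have
 $\sigma(u, 2T) \leq A \sqrt{2N} + \sum_{i} (3/2 + a_{i} \sqrt{N}) \leq
 3 A \sqrt{N}$. Moreover, ${\rm dist}(x, K_{2T}) \leq \sqrt{4T/L_{0}} \leq 1$.

 $(d)$: The functions $p_{i}'$ and $q_{i}'$ are bounded by $C/W_{i}$ and
 $C/W_{i+1}$, and their supports have lengths $6W_{i}$ and $W_{i+1}$. Since
 $W_{i} \geq M^{i}$ and $M = 4D^{2}$,
 \begin{equation}\label{Bprime}
  \sum_{i} \|B_{i}'(\lambda)\| \leq C \sum_{i} \frac{a_{i}}{\sqrt{W_{i}}} \leq
  C a_{0}.
 \end{equation}
 Hence $\sigma' \leq w' \sqrt{N} + C a_{0} \mathbf{1}_{[0, T]}$, and
 $\lambda (\sigma')^{2} \leq C A^{2} N$. The assertion follows from
 \eqref{contact}.
\end{proof}

Let $\varepsilon := c_{0}/(A^{2} N)$, where $c_{0} > 0$ is a constant small
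enough that $16 C_{1} \varepsilon R^{2} \leq 1$. We will decrease it once more
below. Our objective function is
\begin{equation}\label{def:h}
 h(x) := \tf(x) + \frac{\varepsilon}{2} \|x\|^{2}.
\end{equation}

\begin{proposition}\label{prop:h}
 The function $h$ is $(L_{0} + \varepsilon)$-smooth and strongly quasiconvex with
 modulus $\varepsilon/5$. Its minimizer is $\ox = 0$, with $h(\ox) = 0$, and it
 satisfies \eqref{PL} with $\mu = c \varepsilon$.
\end{proposition}

\begin{proof}
 Let $h(y) \leq h(x)$ and put
 $\delta := \frac{\varepsilon}{2} (\|x\|^{2} - \|y\|^{2})$. Then
 \begin{equation}\label{delta}
  \tf(y) - \tf(x) \leq \delta, \qquad
  \varepsilon \ip{x}{y - x} = - \delta - \frac{\varepsilon}{2} \|y - x\|^{2}.
 \end{equation}
 By Lemma \ref{lem:char}, it suffices to show that
 $\ip{\nabla h(x)}{y - x} \leq - \frac{\varepsilon}{5} \|y - x\|^{2}$.

 If $\tf(x), \tf(y) \geq 2T$, this follows from Lemma \ref{lem:envelope}$(b)$ and
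 \eqref{delta}.

 If $\|x\|, \|y\| \leq 2R$, then $C_{1} |\delta| \leq 1$ and
 $|\delta| \leq 2 \varepsilon R \|y - x\|$. By Lemma \ref{lem:envelope}$(a)$,
 $$\ip{\nabla \tf(x)}{y - x} \leq \delta + C_{1} \delta^{2} \leq \delta +
  \frac{\varepsilon}{4} \|y - x\|^{2},$$
 and we conclude by \eqref{delta}.

 Suppose that neither case holds. If $\tf(y) \geq 2T > \tf(x)$, then
 $\|y\| \leq \|x\| \leq R$, which is the second case. So $\tf(y) < 2T$, and Lemma
 \ref{lem:envelope}$(c)$ gives $\|y\| \leq R$. Hence $\|x\| > 2R$ and
 $\tf(x) > 2T$. Then $\ip{\nabla \tf(x)}{y - x} \leq 0$ by Lemma
 \ref{lem:envelope}$(a)$, while
 $\ip{x}{y - x} \leq - \frac{1}{2} \|x\|^{2} \leq - \frac{2}{9} \|y - x\|^{2}$.

 Finally, Lemma \ref{lem:envelope}$(a)$ with $y = 0$ gives
 $\ip{\nabla \tf(x)}{x} \geq 0$. By Lemma \ref{lem:envelope}$(d)$,
 $\|\nabla h(x)\|^{2} \geq \|\nabla \tf(x)\|^{2} + \varepsilon^{2} \|x\|^{2} \geq
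 2 c \varepsilon h(x)$. The remaining assertions are clear.
\end{proof}

\subsection{Trajectories and Iterates}

We will show that both schemes stay close to the curve
$$X(\lambda) := w(\lambda) (1, \ldots, 1) + \sum_{i} B_{i}(\lambda), \qquad
 \lambda \in [\lambda_{1}, \lambda_{N}].$$
Since $\chi(z) \geq z$, we have $X(\lambda) \in K_{\lambda}$. By
\eqref{telescope} with $l = 0$ and $\theta = 1$,
\begin{equation}\label{Xcoord}
 0 \leq X_{j} \leq 2A, \qquad
 X_{j}'(\lambda) \geq \frac{A}{4T} + a_{0} p_{0}'(\lambda - \lambda_{j}).
\end{equation}
On $[\lambda_{1}, \lambda_{N}]$ we have
$w' \sqrt{N} \leq A/\sqrt{W_{J}} \leq a_{0}$, so $\|X'\| \leq C a_{0}$ by
\eqref{Bprime}. Looking at a coordinate $j$ with
$|\lambda - \lambda_{j}| \leq 1$, we get $X_{j}' \geq c a_{0}$ and
$\ip{X'}{B_{0}} \geq c a_{0}^{2}$. These constants do not depend on $a_{0}$. We
may therefore fix $a_{0}$ so large that
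\begin{equation}\label{stair}
 \ip{X'}{B_{0}} \geq 4 \|X'\|, \qquad 2 \leq \|X'\| \leq C, \qquad
 \|X(\lambda_{j+1}) - X(\lambda_{j})\| \geq 3 ~~ (j < N).
\end{equation}
Put $H(\lambda) := \lambda + \frac{\varepsilon}{2} \|X(\lambda)\|^{2}$. Then
$H' \geq 1$ and, for large $N$, $H \leq T$.

\begin{lemma}\label{lem:curve}
 If $c_{0}$ is small enough, then for every
 $\lambda \in [\lambda_{1}, \lambda_{N}]$ we have
 $h(X(\lambda)) \leq H(\lambda)$ and
 \begin{equation}\label{normal}
  h(x) \leq H(\lambda) ~ \Longrightarrow ~
  \ip{X'(\lambda)}{x - X(\lambda)} \leq \frac{1}{L_{0}}.
 \end{equation}
 Moreover, $h$ takes the value $H(\lambda)$ within distance $1/L_{0}$ of
 $X(\lambda)$.
\end{lemma}

\begin{proof}
 The first assertion follows from $\tf(X) \leq f(X) \leq \lambda$. Set
 $$\eta := 1 + \frac{\varepsilon}{L_{0}}, \qquad
  \nu := \frac{\eta + \varepsilon \ip{X}{X'}}{\|X'\|^{2}}, \qquad
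  g := \frac{\nu X' - \varepsilon X}{\eta},$$
 so that $\ip{g}{X'} = 1$ and $\nu \geq c$. By \eqref{Xcoord} and $T \leq CN$, we
 have $2 \varepsilon X \leq \nu X'$ if $c_{0}$ is small enough. Then
 $\frac{\nu}{2} X' \leq \eta g \leq \nu X'$, and \eqref{stair} yields
 $$\ip{g}{B_{0}} \geq \frac{2\nu}{\eta} \|X'\| \geq 2 \|g\|, \qquad
  1 = \ip{g}{X'} \geq \frac{\nu}{2\eta} \|X'\|^{2} \geq \|g\|.$$
 Thus $u := g/\|g\| \geq 0$ satisfies $\ip{u}{B_{i}} \geq 2$ for all $i$. By
 \eqref{chi} and \eqref{sigma}, $\sigma(u, \lambda) = \ip{u}{X}$ and
 $\sigma'(u, \lambda) = \ip{u}{X'} = 1/\|g\|$.

 Let $Y := X + g/L_{0}$. By \eqref{psi}, \eqref{minorant} and
 $X \in K_{\lambda}$,
 $$\lambda + \frac{\|g\|^{2}}{2L_{0}} = \psi_{u}(\ip{u}{Y}) \leq \tf(Y) \leq
  \lambda + \frac{\|g\|^{2}}{2L_{0}}.$$
 So \eqref{minorant} is an equality at $Y$. Therefore $\nabla \tf(Y) = g$ and
 $\nabla h(Y) = g + \varepsilon Y = \nu X'$. Also $h(Y) \geq H(\lambda)$, because
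 $\|Y\| \geq \|X\|$. If $h(x) \leq H(\lambda)$, quasiconvexity gives
 $\ip{X'}{x - Y} \leq 0$, which is \eqref{normal}. The last assertion follows
 from the intermediate value theorem on the segment $[X, Y]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:smooth}]
 Take $h$ from \eqref{def:h} and $L := L_{0} + \varepsilon$. By Lemma
 \ref{lem:curve}, there is $x^{0}$ with $h(x^{0}) = H(\lambda_{N})$ and
 $\|x^{0} - X(\lambda_{N})\| \leq 1/L_{0}$. Let $x(t)$ be either the trajectory
 of \eqref{flow}, or the polygonal line
 $$x(t_{k} + s) := x^{k} - s \nabla h(x^{k}), \qquad 0 \leq s \leq \beta_{k},
  \quad t_{k} := \textstyle\sum_{i < k} \beta_{i},$$
 generated by Algorithm \ref{GM}. In both cases $h(x(t))$ is nonincreasing. On a
 segment of the polygonal line, this holds because its derivative is at most
 $-(1 - Ls) \|\nabla h(x^{k})\|^{2}$. By Section \ref{sec:3},
 $h(x(t)) \rightarrow 0$. Hence $\lambda(t) := H^{-1}(h(x(t)))$ is Lipschitz
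 continuous on a bounded time interval, during which it decreases from
 $\lambda_{N}$ to $\lambda_{1}$.

 Put $E(t) := \frac{1}{2} \|x(t) - X(\lambda(t))\|^{2}$. By \eqref{normal}, almost
 everywhere on that interval,
 $$\dot{E} \leq \ip{\dot{x}}{x - X} + \frac{|\dot{\lambda}|}{L_{0}}.$$
 We have $h(X(\lambda(t))) \leq h(x(t))$, so for \eqref{flow} the first term is
 nonpositive by quasiconvexity. For the polygonal line we have
 $h(X(\lambda(t))) \leq h(x^{k})$, and the first term equals
 $$\ip{\nabla h(x^{k})}{X - x^{k}} + s \|\nabla h(x^{k})\|^{2} \leq
  s \|\nabla h(x^{k})\|^{2}.$$
 By \eqref{decrease}, its integral is at most
 $\frac{1}{2} \sum_{k} \beta_{k}^{2} \|\nabla h(x^{k})\|^{2} \leq h(x^{0})/L \leq
 T/L_{0}$. In both cases,
 $$E(t) \leq \frac{1}{2L_{0}^{2}} + \frac{N + T}{L_{0}} \leq \frac{1}{2}.$$
 Thus the curve passes successively within distance $1$ of
 $X(\lambda_{N}), \ldots, X(\lambda_{1})$. By \eqref{stair}, its length is at
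 least $N - 1$. On the other hand, $\|x^{0} - \ox\| \leq 2 A \sqrt{N} + 1$ by
 \eqref{Xcoord}. So the ratio of the length to $\|x^{0} - \ox\|$ is at least
 $c \sqrt{N}/A$.

 By Proposition \ref{prop:h}, assertion $(a)$ holds with $\gamma = L/\kappa$
 whenever $\kappa \geq C A^{2} N^{2}$. Since $A \leq (\log N)^{C}$, we may take
 $N = \lfloor \sqrt{\kappa}/(\log \kappa)^{C} \rfloor$ with $C$ large enough. This
 proves $(b)$.
\end{proof}

\section{Conclusions}

For $L$-smooth strongly quasiconvex functions in unrestricted dimension, the
worst-case length of the gradient system, and of the gradient method with
nonsummable stepsizes at most $1/L$, is $\kappa^{1/4 + o(1)}$ times the initial
distance to the minimizer. Under quadratic upper growth alone, the order
$\kappa^{1/4}$ is exact for the gradient system, and no deterministic
first-order method has a smaller order in high dimension.

Two questions remain open for $L$-smooth functions. We do not know whether the
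logarithmic factor in Theorem \ref{th:smooth} can be removed. We also do not
know whether some other first-order method travels substantially less than the
gradient method, since for arbitrary deterministic methods Remark
\ref{rem:eighth} gives only the exponent $1/8$.

\end{document}
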